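\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\re}{\mathrm{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Prescribed and Forbidden Entropy Dissipation Breaks]
{Prescribed and Forbidden Sets of Entropy Dissipation Breaks in Stochastic Hamiltonian Systems}
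\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks which sets of times can be the entropy dissipation breaks of a stochastic Hamiltonian system, that is, the instants at which the entropy production vanishes. Vladimirov showed that the pre-equilibrium breaks are isolated. We consider smooth nonexplosive Langevin systems with position-dependent mass and damping, subject to the Einstein relation and started at a finite $\chi^2$-divergence from equilibrium. A bounded time interval contains only finitely many pre-equilibrium breaks, and nothing more can be said: any $N$ positive times form the exact break set of a linear system with $O(N^2)$ degrees of freedom. On the infinite horizon there are arithmetic obstructions, common to all these systems. If the breaks occupy a subset of density greater than $3/4$ in an equidistant time grid, then all but finitely many grid points are breaks. If the breaks on the grid have a density in every arithmetic progression and their overall density exceeds $1/2$, then this density equals $(m+1)/(2m)$ for a positive integer $m$, and they are $2m$-periodic up to a set of density zero. Linear systems attain each of these values and every rational density in $(0,1/2]$, so that both thresholds are sharp.
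\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A mechanical system in contact with a heat bath feels friction and thermal noise only through its momenta. Its free energy, which is measured by the relative entropy with respect to the Maxwell-Boltzmann distribution, therefore has zero time derivative whenever the momenta are in thermal equilibrium at every position, however far the positions themselves are from equilibrium. Such local equilibria are the main obstacle to entropy methods in kinetic theory. Desvillettes and Villani \cite{DV} overcame it for the kinetic Fokker-Planck equation by showing that the Hamiltonian transport drives a solution away from them. For degenerate Fokker-Planck equations with linear drift, Arnold and Erb \cite[Section~6]{AE} used explicit solutions to make the entropy dissipation vanish at one prescribed time.

Vladimirov \cite{V} studied these instants, under the name of entropy dissipation breaks, for multivariable Langevin systems with position-dependent mass and damping. By computing the third time derivative of the entropy, he showed that the breaks which precede the equilibrium are isolated, and hence the entropy strictly decreases until the equilibrium is reached \cite[Theorem~6.6]{V}. That argument is local in time and leaves open how the breaks can be arranged. The familiar example is an underdamped harmonic oscillator, whose breaks are equally spaced. One might thus expect either that several breaks always follow a rigid pattern, or that every discrete set of times occurs for a suitable nonlinear system. We show that both expectations are wrong.

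Our results apply to smooth nonexplosive systems which satisfy the Einstein relation and start at a finite $\chi^2$-divergence from equilibrium. For bounded time intervals the answer is complete: the possible sets of pre-equilibrium breaks are exactly the finite sets (Theorems~\ref{th:locfin} and \ref{th:finite}). For the infinite horizon, we sample the system on an arbitrary equidistant grid and consider the asymptotic proportion of the grid points which are breaks. This proportion never lies strictly between $3/4$ and $1$. If it exists along every arithmetic progression of grid points and exceeds $1/2$ on the whole grid, then it is one of the numbers
\begin{equation}\label{values}
  1,\quad \frac34,\quad \frac23,\quad \frac58,\quad \frac35,\quad\ldots,\quad \frac{m+1}{2m},\quad\ldots,
\end{equation}
and the breaks on the grid are periodic up to a sparse set (Theorem~\ref{th:main}). All the values (\ref{values}) occur, and so do all the rationals in $(0,1/2]$ (Theorem~\ref{th:periodic}). For example, the positive integers not divisible by $4$ form the break set of a linear system with five degrees of freedom. Those not divisible by $5$ do not form the break set of any system in our class, in any dimension.

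The obstructions come from reversibility under the change of sign of the momenta. This symmetry is classical \cite{LRS}, and the associated indefinite Hermitian form was used in the spectral theory of Kramers-Fokker-Planck operators by H\'erau, Hitrik and Sj\"ostrand \cite{HHS}. We combine it with the Fabry-P\'olya gap theorem \cite{P}. The periodicity statement resembles the Skolem-Mahler-Lech theorem on the zeros of linear recurrences \cite{Lech}, but here the orbits are infinite-dimensional, and no compactness or discreteness of the spectrum is assumed. The values (\ref{values}) are extracted by a submodularity argument modelled on Hamidoune's method of atoms \cite{Ham}. The same numbers appear in the theorem of Liebeck and MacHale \cite{LM} on automorphisms which invert most elements of a finite group, although we do not use that result.

Section~\ref{sec:sys} fixes the setting and proves that the pre-equilibrium breaks are locally finite. Section~\ref{sec:lin} constructs linear systems with prescribed breaks. Section~\ref{sec:gap} studies the generating functions of sampled solutions. Section~\ref{sec:quant} derives the restrictions on the density of breaks. Section~\ref{sec:conc} summarises the results and their limits.

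\section{Stochastic Hamiltonian Systems and Momentum Reversal}\label{sec:sys}

As in \cite{V}, the position space $S$ is $\mR^n$, the $n$-dimensional torus, or a product of a Euclidean space and a torus of total dimension $n$. The Hamiltonian on $S\times\mR^n$ is $H(q,p):=V(q)+\frac12p^\rT M(q)^{-1}p$, and the position $Q$ and momentum $P$ satisfy
\begin{equation}\label{SDE}
  \rd Q=\partial_pH\,\rd t,
  \qquad
  \rd P=-(\partial_qH+F(Q)\partial_pH)\,\rd t+\sqrt{D(Q)}\,\rd W,
\end{equation}
where $W$ is a standard Wiener process in $\mR^n$. The following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] The functions $V$, $M$, $F$ are infinitely differentiable, the matrices $M$, $F$ are symmetric and positive definite, and $F=\frac12\beta D$ for a constant $\beta>0$. The function $\re^{-\beta H}$ is integrable, and (\ref{SDE}) is nonexplosive for every initial point.
\item[(A2)] The initial state has a probability density function (PDF) $f(0,\cdot)$ with $\int f(0,\cdot)^2/f_*<\infty$, where $f_*$ is the PDF proportional to $\re^{-\beta H}$.
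\end{itemize}
No bounds on the coefficients or their derivatives are imposed.

Let $f(t,\cdot)$ be the PDF of $(Q(t),P(t))$. The time derivative of the relative entropy $\int f\ln(f/f_*)$ vanishes exactly when the conditional PDF of the momentum, given the position, equals its equilibrium counterpart; see \cite[Lemma~6.1 and the proof of Lemma~6.3]{V}. This means that $f/f_*$ does not depend on $p$. We take the latter property as the definition of a break, since it needs no differentiability.

Let $\fH$ be the complex space $L^2(f_*)$, with the inner product $\langle\cdot,\cdot\rangle$ linear in the first argument, and let $\cW$ be its closed subspace of functions of $q$ alone. Put
\begin{equation}\label{fS}
  u(t):=\frac{f(t,\cdot)}{f_*}-1,
  \qquad
  \fS:=\{t>0:\ u(t)\in\cW\},
\end{equation}
so that $\|u(t)\|^2$ is the $\chi^2$-divergence and $\fS$ is the \emph{break set}. The equilibrium is reached at time $\tau:=\inf\{t\geq0: u(t)=0\}\in[0,+\infty]$, and $\fS_\tau:=\fS\cap(0,\tau)$ is the set of pre-equilibrium breaks. The momentum reversal $(R\varphi)(q,p):=\varphi(q,-p)$ is a self-adjoint unitary operator on $\fH$ which acts as the identity on $\cW$. It defines the indefinite Hermitian form
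\begin{equation}\label{form}
  [\varphi,\psi]:=\langle R\varphi,\psi\rangle .
\end{equation}
The next lemma is well known. We include a proof to show that (A1) suffices.

\begin{lem}\label{lem:rev}
There is a strongly continuous contraction semigroup $U_t$ on $\fH$ such that $u(t)=U_tu(0)$ and $[U_t\varphi,\psi]=[\varphi,U_t\psi]$ for all $\varphi,\psi\in\fH$.
\end{lem}
\begin{proof}
By the Einstein relation, the generator of (\ref{SDE}) is
\[
  \cL\varphi=\frac1{f_*}\dv(f_*\mathsf{J}\nabla\varphi),
  \qquad
  \mathsf{J}:=\begin{bmatrix}0&\beta^{-1}I_n\\-\beta^{-1}I_n&\frac12D\end{bmatrix}.
\]
Replace $\mathsf J$ with $\chi^2\mathsf J$, where $\chi\in C_c^\infty$ is real and even in $p$. The resulting operator $\cL^\chi$ generates a diffusion with smooth compactly supported drift and noise coefficients, whose transition semigroup $\cP_t^\chi$ preserves $C_c^\infty$. Both the formal adjoint in $\fH$ and the conjugation by $R$ change $\mathsf J$ to $\mathsf J^\rT$, so $\cL^\chi$ is symmetric on $C_c^\infty$ for the form (\ref{form}). Hence $[\cP_s^\chi\varphi,\cP_{t-s}^\chi\psi]$ does not depend on $s\in[0,t]$ for $\varphi,\psi\in C_c^\infty$.

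Now let $\chi$ equal $1$ on larger and larger balls. By nonexplosion, $\cP_t^\chi\varphi$ converges boundedly and pointwise to $\cP_t\varphi$, where $\cP_t$ is the transition semigroup of (\ref{SDE}). Therefore $[\cP_t\varphi,\psi]=[\varphi,\cP_t\psi]$. Letting $\psi$ increase to $1$ shows that $f_*$ is invariant. Thus $\cP_t$ is a contraction semigroup on $\fH$, which is strongly continuous because the paths are continuous. Its adjoint $U_t=R\cP_tR$ propagates $f/f_*$, fixes the constants and has the stated symmetry.
\end{proof}

In particular, the $\chi^2$-divergence is midpoint log-convex about every break:
\begin{equation}\label{logconvex}
  \|u(t)\|^2=[u(t-s),u(t+s)]\leq\|u(t-s)\|\,\|u(t+s)\|,
  \qquad t\in\fS,\ 0\leq s\leq t.
\end{equation}
Isolated points of $(0,\tau)$ could still accumulate at $0$ or at a finite $\tau$. The following theorem excludes both possibilities.

\begin{thm}\label{th:locfin}
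Under {\rm(A1)} and {\rm(A2)}, the set $\fS_\tau$ is contained in $(0,\tau/2)$ and has finitely many points in every bounded interval.
\end{thm}
\begin{proof}
For $t\in\fS_\tau$, the inequality (\ref{logconvex}) with $s=t$ gives $u(2t)\neq0$, that is, $2t<\tau$. Suppose distinct points of $\fS_\tau$ converge to $t_*<\infty$. Then $u(t_*)\in\cW$, and $u(t_*)\neq0$ since $t_*<\tau$.

Take $\varphi(q,p):=\kappa(p)a(q)^\rT p$, where $a\in C_c^\infty(S,\mR^n)$ and $\kappa\in C_c^\infty(\mR^n)$ is even, nonnegative and not identically zero. Being odd in $p$, this function is orthogonal to $\cW$. By the Ito formula, $\langle u(t),\varphi\rangle$ has the continuous derivative $\langle u(t),\cL\varphi\rangle$. Its zeros accumulate at $t_*$, so $\langle u(t_*),\cL\varphi\rangle=0$. On the other hand,
\[
  \int f_*\cL\varphi\,\rd p
  =\dv_q\int f_*\varphi M^{-1}p\,\rd p
  =\dv_q\Big(M^{-1}\Big(\int f_*\kappa pp^\rT\rd p\Big)a\Big),
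\]
and the last vector field ranges over all of $C_c^\infty(S,\mR^n)$. Hence $u(t_*)$ has zero distributional gradient. Since it also has zero mean, it vanishes, which is a contradiction.
\end{proof}

\section{Linear Systems with Prescribed Break Times}\label{sec:lin}

By a \emph{linear system} we mean (\ref{SDE}) on $S=\mR^n$ with constant $M,F\succ0$ and $V(q)=\frac12q^\rT Kq$, $K\succ0$, started from a nontrivial translate of the Gaussian PDF $f_*$. Such solutions are also used in \cite{AE}. They satisfy (A1) and (A2). By linearity, $f(t,\cdot)$ is the translate of $f_*$ by $(q(t),M\dot q(t))$, where $M\ddot q+F\dot q+Kq=0$. Hence $\tau=+\infty$, and the breaks are the instants at which the whole vector $\dot q$ vanishes. The next lemma removes the need to keep track of three positive definite matrices.

\begin{lem}\label{lem:real}
Let $B=B^\rT\in\mC^{n\times n}$ satisfy $\im B\succ0$, and let $z\in\mC^n\setminus\{0\}$. Then $\{t>0:\re^{tB}z\in\mR^n\}$ is the break set of a linear system with $n$ degrees of freedom.
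\end{lem}
\begin{proof}
Write $B=-\Gamma+i\Omega$ with real symmetric $\Gamma$, $\Omega$, and put
\[
  M:=\Omega^{-1},
  \qquad
  F:=\Gamma\Omega^{-1}+\Omega^{-1}\Gamma,
  \qquad
  K:=\Omega+\Gamma\Omega^{-1}\Gamma.
\]
Then $M,K\succ0$. Adding a large positive multiple of $I_n$ to $\Gamma$ makes $F\succ0$ and does not change the set in question. The real and imaginary parts of $\re^{tB}z=a+iv$ satisfy $\dot a=-\Gamma a-\Omega v$ and $\dot v=\Omega a-\Gamma v$. Thus $a=\Omega^{-1}(\dot v+\Gamma v)$, whence $v\not\equiv0$ and $M\ddot v+F\dot v+Kv=0$. The function $q:=-K^{-1}(M\dot v+Fv)$ solves the same equation and has $\dot q=v$.
\end{proof}

If $z(t):=\re^{tB}z$ is real at two instants $t$, $t'$, then so is $z(t)^\rT z(t')$, which depends only on $t+t'$. We will satisfy these scalar conditions first and then rotate the trajectory by a complex orthogonal matrix. The dimension of the construction is therefore governed by a sumset.

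\begin{thm}\label{th:finite}
Let $\fT$ be a set of $N\geq1$ positive numbers, and let $\fT+\fT:=\{t+t':t,t'\in\fT\}$. For every integer
\[
  n\geq\max\Big(N+2,\ \tfrac12|\fT+\fT|\Big),
\]
there is a linear system with $n$ degrees of freedom whose break set is exactly $\fT$. In particular, $n=\max(N+2,\lceil N(N+1)/4\rceil)$ always suffices.
\end{thm}
\begin{proof}
Let $\fT=\{t_1,\ldots,t_N\}$. For $\alpha,\sigma\in\mR^n$ and $\omega>0$, consider
\[
  y(t):=\big(\re^{-kt+i(\alpha_k+\sigma_kt+\omega t)}\big)_{1\leq k\leq n}.
\]
Then $y(t)^\rT y(t')=c(t+t')$ for a function $c$ with
\[
  \im c(s)=\sum_{k=1}^n\re^{-ks}\sin(2\alpha_k+\sigma_ks+\omega s).
\]

\emph{Step 1: the scalar conditions.} By Dirichlet's approximation theorem, we can let $\omega\to+\infty$ along a sequence on which $\re^{i\omega t_j}\to1$ for all $j$. For $s\in\fT+\fT$ we then have $\omega s\equiv\varepsilon_s$ modulo $2\pi$, with $\varepsilon_s\to0$. The equations
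\[
  \sum_{k=1}^n\re^{-ks}\sin(2\alpha_k+\sigma_ks+\varepsilon_s)=0,
  \qquad s\in\fT+\fT,
\]
hold at $(\alpha,\sigma,\varepsilon)=0$. There, their Jacobian matrix with respect to $(\alpha,\sigma)$ consists of the values of the $2n$ functions $2\re^{-ks}$, $s\re^{-ks}$ at no more than $2n$ distinct points. By Rolle's theorem, a nontrivial real combination of these functions has at most $2n-1$ real zeros, so the matrix has full row rank. For large $\omega$ in the sequence, the implicit function theorem gives $\alpha$, $\sigma$, tending to $0$, such that $c$ is real on $\fT+\fT$.

\emph{Step 2: the rotation.} The vectors $y(t_j)$ converge to the linearly independent real vectors $(\re^{-kt_j})_{1\leq k\leq n}$. Complete the latter to a basis of $\mR^n$, and append the same $n-N$ vectors to $y(t_1),\ldots,y(t_N)$. Apply the Gram-Schmidt process for the bilinear form $y^\rT y'$, using principal square roots. For large $\omega$ this yields a complex matrix $O$ with $O^\rT O=I_n$, which converges to a real orthogonal matrix. The matrix $(c(t_j+t_k))_{j,k}$ is real and positive definite, so the first $N$ steps of the process involve only real coefficients. Hence $z(t):=O^\rT y(t)$ satisfies
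\[
  z(t_j)\in\mR^N\times\{0\},\qquad 1\leq j\leq N.
\]
Moreover, $z(t)=\re^{tB}z(0)$ with the symmetric matrix $B:=i\omega I_n+O^\rT\diag(-k+i\sigma_k)O$, and $\im B\succ0$ for large $\omega$.

\emph{Step 3: independence at other times.} We claim that, for large $\omega$, the vector $y(t)$ is outside the complex span of $y(t_1),\ldots,y(t_N)$ whenever $t>0$ and $t\notin\fT$. Up to a unimodular factor, the determinant formed by the first $N+1$ coordinates of these $N+1$ vectors is
\[
  \Delta_\sigma(t)=\sum_{k=1}^{N+1}a_k(\sigma)\re^{(-k+i\sigma_k)t},
\]
where the coefficients depend only on $\sigma$ and are continuous. By the Vandermonde formula, $\Delta_0(t)$ is a nonzero multiple of $\re^{-t}\prod_j(\re^{-t}-\re^{-t_j})$, so $a_1(0)\neq0$. Thus there is $t_*$ such that $\Delta_\sigma$ has no zeros in $[t_*,+\infty)$ for all small $\sigma$. As $\sigma\to0$, the entire functions $\Delta_\sigma(t)/\prod_j(t-t_j)$ converge uniformly on $[0,t_*]$ to a function without zeros there. This proves the claim. Fix such an $\omega$. The vector $\zeta(t)$ of the last $n-N$ coordinates of $z(t)$ is then nonzero for all positive $t\notin\fT$.

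\emph{Step 4: removal of unwanted breaks.} For a real antisymmetric matrix $Y$ of order $n-N\geq2$, the matrix $O_Y:=I_N\oplus\re^{iY}$ is complex orthogonal and fixes every $z(t_j)$. If $O_Yz(t)$ is real, then $\im c(2t)=0$. Since $\im c$ is a nonzero real-analytic function, this confines $t$ to a countable set which does not depend on $Y$.

For each positive $t\notin\fT$ in that set, the real-analytic map $Y\mapsto\im(\re^{iY}\zeta(t))$ is not identically zero. Indeed, either its value at $0$ is nonzero, or $\zeta(t)$ is real and its derivative $Y\mapsto Y\zeta(t)$ at $0$ is nonzero. Its zero set is therefore Lebesgue null. Choose $Y$ outside the union of these null sets and so small that $\im(O_YBO_Y^\rT)\succ0$. For $t>0$, the vector $O_Yz(t)$ is then real exactly when $t\in\fT$, and Lemma~\ref{lem:real} applies.
\end{proof}

Thus the finiteness in Theorem~\ref{th:locfin} is the only general restriction on a bounded time interval. The following infinite break sets will turn out to be extremal. The \emph{density} of a set $Z\subset\mZ_+:=\{0,1,2,\ldots\}$ is the limit of $|Z\cap[0,N]|/N$ as $N\to\infty$, if it exists.

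\begin{thm}\label{th:periodic}
Let $d\geq2$ and $a$ be integers, and let $m:=\lfloor d/2\rfloor$. There is a linear system with $d+1$ degrees of freedom whose break set is exactly
\begin{equation}\label{pattern}
  \{k\in\mZ:\ k\geq1,\ (k+a)\bmod d\in\{0,1,\ldots,m\}\}.
\end{equation}
Every number in {\rm(\ref{values})}, and every rational number in $(0,1/2]$, is the density of a set of positive integers which is the break set of a linear system.
\end{thm}
\begin{proof}
The numbers $c_k:=k!\,((2m)!)^{-k/(2m)}$, $0\leq k\leq2m$, are moments of an exponential distribution, so the matrix $C_{11}:=(c_{j+k})_{0\leq j,k\leq m}$ is positive definite. Since $c_0=c_{2m}$, they extend to a $d$-periodic sequence for either parity of $d$. For $\xi^d=1$, the real symmetric matrix
\[
  C:=(c_{j+k})_{0\leq j,k<d}=\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix}
\]
maps $(\xi^k)_k$ to $\widehat c(\xi)(\xi^{-k})_k$, where $\widehat c(\xi):=\sum_{k<d}c_k\xi^k$. By adding a small constant to the terms $c_k$ with $d\mid k$, we make all $\widehat c(\xi)$ nonzero and keep $C_{11}\succ0$. Each of the $d-m-1$ conjugate pairs of nonreal roots $\xi$ contributes the eigenvalues $\pm|\widehat c(\xi)|$. The Schur complement of $C_{11}$ has order $d-m-1$ and is therefore negative definite. Hence $C=Y^\rT Y$ for the invertible matrix
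\[
  Y:=\begin{bmatrix}C_{11}^{1/2}&C_{11}^{-1/2}C_{12}\\[2pt]
  0&i\,(C_{21}C_{11}^{-1}C_{12}-C_{22})^{1/2}\end{bmatrix}.
\]
Among its columns $z_0,\ldots,z_{d-1}$, exactly $z_0,\ldots,z_m$ are real.

Define a matrix $U$ by $Uz_j=z_{j+1}$, with indices modulo $d$. It is symmetric because $(Uz_j)^\rT z_k=c_{j+k+1}=z_j^\rT Uz_k$. Being invertible, it has a logarithm $B_0$ which is a polynomial in $U$ and hence symmetric. Adding $2\pi ilI_d$ with a large integer $l$ makes $\im B_0\succ0$. Apply Lemma~\ref{lem:real} to $B:=B_0\oplus(i\pi)$ and $z:=(z_a,1)$. The last coordinate of $\re^{tB}z$ is real only for integer $t$, and $\re^{kB_0}z_a=z_{k+a}$. This gives (\ref{pattern}).

For $d=2m$, the density of (\ref{pattern}) is $(m+1)/(2m)$. The break set of a direct sum of linear systems is the intersection of their break sets. Combining $a=0$ with $a=1,\ldots,m-1$ gives the densities $l/(2m)$ for $2\leq l\leq m$, and these cover all the rationals in $(0,1/2]$.
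\end{proof}

\section{Sampled Solutions and Lacunary Power Series}\label{sec:gap}

We now return to general systems, of which only the following structure will be used. A \emph{reversible orbit} consists of a complex Hilbert space $\fH$, a self-adjoint unitary operator $R$, a closed subspace $\cW\subset\ker(R-I)$, a bounded operator $A$ which is symmetric for the form (\ref{form}), and a sequence $u_k=A^ku_0$. We associate with it
\[
  Z:=\{k\in\mZ_+:u_k\in\cW\},
  \qquad
  \rho:=\limsup_{k\to\infty}\|u_k\|^{1/k},
  \qquad
  \Phi(z):=\sum_{k\geq0}u_kz^k.
\]
The orthogonal projections onto $\cW$ and $\cW^\perp$ are denoted by $\Pi$ and $\Pi^\perp$. We write $\mU$ for the unit circle and $\mU_d$ for the group of $d$th roots of unity. A power series which converges in the open unit disc is \emph{regular} at a point of $\mU$ if its sum continues holomorphically to a neighbourhood of that point.

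Three operations on reversible orbits will be needed. First, if $\rho>0$, then dividing $A$ by $\rho$ leaves $Z$ unchanged and makes $\rho=1$. Second, $(u_{j+dk})_{k\geq0}$ is a reversible orbit of $A^d$, and its growth rate is $\rho^d$ because $A$ is bounded. Third, let
\[
  \cN:=\{w:\ A^kw\in\cW\text{ for all }k\geq0\}.
\]
This closed subspace is fixed pointwise by $R$ and is invariant under $A$, and hence under $A^\dagger=RAR$. We can therefore replace $\fH$, $\cW$ and $u_0$ with $\cN^\perp$, $\cW\cap\cN^\perp$ and the projection of $u_0$ onto $\cN^\perp$. The set $Z$ does not change, and the new orbit is \emph{reduced} in the sense that $\cN=\{0\}$.

\begin{lem}\label{lem:rho}
If $Z$ contains a set of density greater than $1/2$ and $\rho=0$, then $u_k=0$ for all large $k$.
\end{lem}
\begin{proof}
Otherwise no $u_k$ vanishes. For $r>0$ we have $r^j\|u_j\|\to0$, so this sequence has a largest maximiser $k$ over $j\in Z$, and $k\to\infty$ as $r\to\infty$. For large $k$ we have $|Z\cap[0,2k]|>k+1$, so both $k-s$ and $k+s$ belong to $Z$ for some $1\leq s\leq k$. As in (\ref{logconvex}),
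\[
  r^{2k}\|u_k\|^2\leq r^{k-s}\|u_{k-s}\|\;r^{k+s}\|u_{k+s}\|<r^{2k}\|u_k\|^2,
\]
which is impossible.
\end{proof}

The next lemma shows that a reduced orbit cannot approach $\cW$ at an exponential rate faster than its own.

\begin{lem}\label{lem:radius}
For a reduced orbit with $\rho=1$, the series $\Pi^\perp\Phi$ has radius of convergence $1$.
\end{lem}
\begin{proof}
Suppose that $\Pi^\perp u_k=O(b^k)$, and let $0<b<c<1$. The operator $T:=\Pi A|_\cW$ is self-adjoint on $\cW$, and
\[
  \Pi u_{k+1}=T\Pi u_k+r_k,
  \qquad
  r_k:=\Pi A\Pi^\perp u_k=O(b^k).
\]
Let $\mathsf E$ be the spectral measure of $T$, and let $\mathsf E_c:=\mathsf E(\{|\lambda|>c\})$. Then $(I-\mathsf E_c)\Pi u_k=O(c^k)$. On the range of $\mathsf E_c$, the inverse of $T$ has norm at most $1/c$, so the vector
\[
  y:=\mathsf E_c\Pi u_0+\sum_{j\geq0}T^{-j-1}\mathsf E_cr_j
\]
is well defined, and $\mathsf E_c\Pi u_k=T^ky-\sum_{j\geq k}T^{k-j-1}\mathsf E_cr_j=T^ky+O(b^k)$. Therefore $u_k=T^ky+O(c^k)$. It follows that $y\neq0$ and $(A-T)T^ky=O(c^k)$.

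For any $v\in\fH$, the complex measure $\langle(A-T)\mathsf E(\rd\lambda)y,v\rangle$ has compact support and is concentrated on $\{|\lambda|>c\}$. Its moments are $O(c^k)$, so its Cauchy transform continues holomorphically to $\{|z|>c\}$. By the Stieltjes inversion formula, the measure is zero. Hence $AT^ky=T^{k+1}y$ for all $k\geq0$, and $y\in\cN$, which is a contradiction.
\end{proof}

The coefficients of $\Pi^\perp\Phi$ vanish on $Z$, which allows us to use the Fabry-P\'olya gap theorem \cite{P}: \emph{if a scalar power series has radius of convergence $1$ and its exponents lie in a set of density $\theta$, then every closed arc of $\mU$ of length greater than $2\pi\theta$ contains a point at which it is not regular.} We need two standard consequences.

\begin{lem}\label{lem:gap}
Let $E\subset\mZ_+$ have density $\theta$, and let $I\neq\mU$ be a closed arc of length greater than $2\pi\theta$.
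\begin{itemize}
\item[(i)] If a power series with coefficients in $\fH$ and exponents in $E$ converges in the open unit disc and is regular on $I$, then its radius of convergence exceeds $1$.
\item[(ii)] For any $z_0\in\mU$, there are complex measures $\nu_N$ on $I$, of total variation at most $\re^{o(N)}$, such that $\int z^k\nu_N(\rd z)=z_0^k$ for all $k\in E\cap[0,N]$.
\end{itemize}
\end{lem}
\begin{proof}
If bounded linear functionals $\ell_k$ on a Banach space satisfy $\limsup|\ell_k(v)|^{1/k}<1$ for every $v$, then $\limsup\|\ell_k\|^{1/k}<1$. This follows from Baire's theorem, applied to the closed convex symmetric sets $\{v:|\ell_k(v)|\leq j(1+1/j)^{-k}\text{ for all }k\}$, $j\geq1$. Taking the inner products with the coefficients as the functionals, we obtain (i) from the gap theorem.

By the Hahn-Banach and Riesz theorems, (ii) follows from the inequality $\max_\mU|\varphi|\leq\re^{o(N)}\max_I|\varphi|$ for polynomials $\varphi$ with exponents in $E\cap[0,N]$. If this fails, then for some $\varepsilon>0$ and infinitely many $N$ there are such polynomials $\varphi_N$ with $\max_\mU|\varphi_N|=1$ and $\max_I|\varphi_N|\leq\re^{-\varepsilon N}$. Bernstein's lemma \cite[Theorem~5.5.7]{Ran} states that $|\varphi_N|\leq\re^{Ng}\max_I|\varphi_N|$, where $g$ is the Green function of $\mC\setminus I$ with pole at infinity. Since $g$ tends to $0$ at $I$, all the $\varphi_N$ are bounded by $1$ on the union of the unit disc and a fixed open neighbourhood of $I$.

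Consider the Banach space of bounded holomorphic functions on this union whose Taylor series have exponents in $E$. By the gap theorem and the Baire argument, the $k$th Taylor coefficients of all the $\varphi_N$ are bounded by $Cb^k$, with common constants $C$ and $b<1$. A subsequence of the $\varphi_N$ therefore converges uniformly on a disc of radius greater than $1$. The limit is holomorphic, vanishes on $I$ and has maximum modulus $1$ on $\mU$, which is impossible.
\end{proof}

The main step comes next. The form (\ref{form}) vanishes on the span of those eigenvectors of $A$ whose eigenvalues lie on one side of the real axis, whereas it is positive definite on $\cW$. Since $A$ need not have any eigenvectors, we exploit this conflict through peaking polynomials.

\begin{lem}\label{lem:cont}
Suppose $\rho=1$ and $Z$ contains a set of density $\delta>1/2$. Then $\Phi$ is regular at $z_0=\re^{i\vartheta}$ whenever
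\begin{equation}\label{angle}
  0<\dist(\vartheta,\pi\mZ)<\pi(2\delta-1).
\end{equation}
\end{lem}
\begin{proof}
Let $E\supset\mZ_+\setminus Z$ have density $1-\delta$. The point $z_0$ lies on the open upper or lower semicircle. By (\ref{angle}), that semicircle contains a closed arc $I\not\ni z_0$ of length greater than $2\pi(1-\delta)$. With $\nu_N$ from Lemma~\ref{lem:gap}(ii), define the polynomials
\[
  b_z(\lambda):=\frac{1+z\lambda}2,
  \qquad
  \psi_N:=b_{z_0}^N-\int_Ib_z^N\,\nu_N(\rd z).
\]
The coefficient of $\lambda^k$ in $\psi_N$ vanishes for $k\in E$, and hence $y_N:=\psi_N(A)u_0\in\cW$.

For $z,\lambda\in\mU$ we have $|b_z(\lambda)|\leq1$, with equality only at $\lambda=\bar z$. The set $I_0:=I\cup\{z_0\}$ is disjoint from its complex conjugate, and $z_0\notin I$. By compactness, there is $\kappa\in(0,1)$ such that
\begin{equation}\label{kappa}
  \max_\mU|b_zb_{\bar\zeta}|\leq\kappa\quad(z,\zeta\in I_0),
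  \qquad
  \max_\mU|b_{z_0}b_z|\leq\kappa\quad(z\in I).
\end{equation}
Since $\rho=1$, Cauchy's inequalities give
\begin{equation}\label{poly}
  \|\psi(A)u_0\|\leq\re^{o(N)}\max_\mU|\psi|
\end{equation}
uniformly over polynomials $\psi$ of degree at most $2N$. Let $\overline\psi_N$ be obtained from $\psi_N$ by conjugating the coefficients. The product $\overline\psi_N\psi_N$ is an integral of $(b_zb_{\bar\zeta})^N$ over $I_0\times I_0$ with respect to a measure of total variation at most $\re^{o(N)}$. Thus (\ref{kappa}) and (\ref{poly}) yield
\[
  \|y_N\|^2=[y_N,y_N]=[(\overline\psi_N\psi_N)(A)u_0,u_0]\leq\re^{o(N)}\kappa^N.
\]
For $0\leq l\leq N$, the identity
\[
  b_{z_0}(A)^{N+l}u_0=b_{z_0}(A)^ly_N+\int_I(b_{z_0}^lb_z^N)(A)u_0\,\nu_N(\rd z)
\]
and the second inequality in (\ref{kappa}) now give, since $\|A\|\geq\rho=1$,
\[
  \|b_{z_0}(A)^{N+l}u_0\|\leq\re^{o(N)}\big(\|A\|^l\kappa^{N/2}+\kappa^l\big).
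\]
Fix $\varepsilon\in(0,1/2)$ with $\|A\|^\varepsilon\kappa^{1/4}<1$, and take $l:=\lfloor\varepsilon j\rfloor$ and $N:=j-l$. It follows that $\|b_{z_0}(A)^ju_0\|=O(r^{-j})$ for some $r\in(1,2)$.

Finally, $1-wz_0\lambda=1+w-2wb_{z_0}(\lambda)$, so for small $|w|$ we have the Euler transformation
\[
  \Phi(wz_0)=\frac1{1+w}\sum_{j\geq0}\Big(\frac{2w}{1+w}\Big)^jb_{z_0}(A)^ju_0.
\]
The right-hand side is holomorphic in the disc $\{2|w|<r|1+w|\}$, which contains $[0,1]$. Hence $\Phi$ is regular at $z_0$.
\end{proof}

\section{Quantisation of the Break Density}\label{sec:quant}

A subset of $\mZ_+$ will be called \emph{measurable along progressions} if its intersection with every infinite arithmetic progression has a density.

\begin{lem}\label{lem:AP}
The following statements hold for any reversible orbit.
\begin{itemize}
\item[(i)] If $Z$ contains a set of density $\delta>3/4$, then $Z$ contains all large integers.
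\item[(ii)] If $Z$ contains a set $Z'$ of density $\delta>1/2$ which is measurable along progressions, then $Z$ contains an infinite arithmetic progression.
\end{itemize}
\end{lem}
\begin{proof}
(i) Reduce the orbit. By Lemma~\ref{lem:rho}, it suffices to rule out $\rho>0$, so suppose that $\rho=1$. Since $\pi(2\delta-1)>\pi/2$, Lemma~\ref{lem:cont} shows that $\Phi$ is regular on $\mU\setminus\{\pm1\}$. By Lemma~\ref{lem:gap}(i), the radius of convergence of $\Pi^\perp\Phi$ exceeds $1$, contrary to Lemma~\ref{lem:radius}.

(ii) Fix an integer $l\geq1/(2\delta-1)$ and put $L:=2\,l!$. Let $\delta^*\geq\delta$ be the supremum of the relative densities of $Z'$ in infinite progressions. Choose a progression in which the relative density $\delta'$ satisfies $\delta'\geq\delta$ and $\delta'>(1-1/L)\delta^*$. It splits into $L$ progressions with an $L$ times larger difference, and in each of them the relative density is at least $L\delta'-(L-1)\delta^*>0$. After restricting the orbit to the chosen progression, we may thus assume that $Z'$ has density at least $\delta$ and has positive density in every residue class modulo $L$.

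Now reduce the orbit. As before, it suffices to rule out $\rho=1$. The series $\Phi_{d,j}(w):=\sum_ku_{j+dk}w^k$, $0\leq j<d$, satisfy
\begin{align}
\label{up}
  \Phi(z)&=\sum_{k<j}u_kz^k+z^j\sum_{k<d}z^kA^k\,\Phi_{d,j}(z^d),\\
\label{down}
  z^j\Phi_{d,j}(z^d)&=\frac1d\sum_{\xi\in\mU_d}\xi^{-j}\Phi(\xi z).
\end{align}
If $\re^{i\vartheta}\notin\mU_L$, then $\vartheta/\pi$ is irrational or has denominator greater than $l$. Hence there is $d\geq1$ with $0<\dist(d\vartheta,\pi\mZ)<\pi/l\leq\pi(2\delta-1)$. In some class $j$ modulo $d$, the relative density of $Z'$ is at least $\delta$. By Lemma~\ref{lem:cont}, $\Phi_{d,j}$ is regular at $\re^{id\vartheta}$, and by (\ref{up}), $\Phi$ is regular at $\re^{i\vartheta}$.

Thus $\Phi$ is regular on $\mU\setminus\mU_L$, and (\ref{down}) shows that every $\Phi_{L,j}$ is regular on $\mU\setminus\{1\}$. The exponents of $\Pi^\perp\Phi_{L,j}$ lie in a set of density less than $1$, so its radius of convergence exceeds $1$ by Lemma~\ref{lem:gap}(i). The same is then true of $\Pi^\perp\Phi$, which again contradicts Lemma~\ref{lem:radius}.
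\end{proof}

Along an infinite progression in $Z$, the dynamics are self-adjoint. This determines the structure of the whole set.

\begin{lem}\label{lem:structure}
If $Z$ contains an infinite arithmetic progression, then there is a periodic set $Z_*\subset\mZ_+$ such that
\begin{equation}\label{sparse}
  |Z_*\setminus Z|<\infty,
  \qquad
  \sum_{k\in Z\setminus Z_*}\frac1{k+1}<\infty.
\end{equation}
If the density $\delta$ of $Z_*$ exceeds $1/2$, then $Z_*$ consists of $m+1$ residue classes modulo $2m$ for some $m\geq1$.
\end{lem}
\begin{proof}
\emph{Step 1: periodicity.} Scale $A$ so that $\|A\|\leq1$, and let $a+d_0\mZ_+\subset Z$. The closed span of the vectors $u_{a+d_0k}$ lies in $\cW$ and is invariant under $A^{d_0}$, which is therefore self-adjoint on it. Put $d:=2d_0$, discard the first $a+d$ terms of the orbit and renumber the rest; the conclusions are unaffected by such a shift. Let $\cY\subset\cW$ be the closed span of the vectors $u_{dk}$ in the new numbering. It lies in the closure of the range of the positive semi-definite restriction of $A^d$ to the former span. Hence $T:=A^d|_\cY$ is an injective positive semi-definite contraction, and $T\cY$ is dense in $\cY$. If $\cY=\{0\}$, we take $Z_*=\mZ_+$ and $m=1$. Otherwise, put
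\[
  Z_*:=\{j\geq0:\ A^j\cY\subset\cW\}\subset Z.
\]
This set is $d$-periodic because $T\cY$ is dense. For $j\notin Z_*$, the function $s\mapsto\Pi^\perp A^jT^su_0$ is bounded and holomorphic in the open right half-plane. It is not identically zero, since the vectors $T^ku_0$ with $k\geq1$ span a dense subspace of $\cY$. It vanishes at every integer $k\geq1$ with $j+dk\in Z$. As in the proof of M\"untz's theorem, the Blaschke condition shows that the reciprocals of these integers have a finite sum. This proves (\ref{sparse}).

\emph{Step 2: a finite Fourier expansion.} Let $\cY_0$ be the union over $\varepsilon>0$ of the spectral subspaces of $T$ for $[\varepsilon,1]$. It is dense in $\cY$, and all real powers of $T$ act bijectively on it. The linear maps
\[
  w_j:=A^jT^{-j/d}:\cY_0\to\fH,\qquad j\geq0,
\]
are $d$-periodic in $j$, and
\begin{equation}\label{Zw}
  Z_*=\{j\geq0:\ w_j\cY_0\subset\cW\}.
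\end{equation}
Expand them as $w_j=\sum_{\xi\in\Sigma}\xi^jv_\xi$, where $\emptyset\neq\Sigma\subset\mU_d$ and all $v_\xi\neq0$. The relation $w_{j+1}=Aw_jT^{-1/d}$ gives $Av_\xi T^{-1/d}=\xi v_\xi$. The maps $v_\xi$ are thus eigenvectors of one linear transformation with distinct eigenvalues, so they are linearly independent.

The compressions $K_j$ of $A^j$ to $\cY$ are self-adjoint and satisfy $K_jT=K_{j+d}$, so they commute with $T$. For $y\in\cY_0$, it follows that
\[
  [w_jy,w_ky]=\langle K_{j+k}T^{-(j+k)/d}y,y\rangle
\]
depends only on $j+k$. Equivalently, $[v_\xi y,v_\eta y]=0$ unless $\eta=\bar\xi$.

Let $\Sigma_+$ and $\Sigma_-$ be the parts of $\Sigma$ in the closed upper and lower half-planes. Suppose that a polynomial $\psi$ with exponents in $Z_*$ vanishes on $\Sigma_+$. For every $y\in\cY_0$, the vector $x:=\sum_{\xi\in\Sigma}\psi(\xi)v_\xi y$ belongs to $\cW$ by (\ref{Zw}). Only points of the open lower half-plane contribute to it, so $\|x\|^2=[x,x]=0$. By the independence of the $v_\xi$, the polynomial $\psi$ vanishes on all of $\Sigma$. The same holds with $\Sigma_-$ in place of $\Sigma_+$.

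\emph{Step 3: counting the residue classes.} Assume that $\delta>1/2$. For $B\subset\mU_d$, let $r(B)$ be the rank of the matrix $(\xi^j)$ with rows $\xi\in B$ and columns $j\in Z_*\cap[0,d)$, and put
\[
  e(B):=2r(B)-|B|.
\]
This function is invariant under multiplication of $B$ by elements of $\mU_d$, and is submodular:
\begin{equation}\label{submod}
  e(B\cup B')+e(B\cap B')\leq e(B)+e(B').
\end{equation}
Since the matrix is a part of the discrete Fourier matrix, its squared operator norm is at most $d$. Its squared Frobenius norm is $\delta d|B|$, so $r(B)\geq\delta|B|$. Hence $e(B)\geq1$ for nonempty $B$, and, by parity,
\begin{equation}\label{parity}
  e(B)\geq2\qquad\text{if }\ \emptyset\neq B=-B.
\end{equation}
Step~2 gives $r(\Sigma)\leq|\Sigma_\pm|$, whence
\[
  1\leq e(\Sigma)\leq|\Sigma_+|+|\Sigma_-|-|\Sigma|=|\Sigma\cap\{\pm1\}|.
\]
Recall that $d$ is even, and let $B_0:=\Sigma\cup(-\Sigma)$, so that $1\in B_0$. If $\Sigma$ contains just one of $\pm1$, then (\ref{submod}) gives $e(B_0)\leq2e(\Sigma)=2$. If it contains both, then (\ref{parity}) applies to $\Sigma\cap(-\Sigma)$, and $e(B_0)\leq2+2-2$. In either case, by (\ref{parity}), $B_0$ belongs to the family of sets $B\subset\mU_d$ with
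\[
  1\in B=-B,\qquad e(B)=2.
\]
By (\ref{submod}) and (\ref{parity}), this family is closed under unions, so it has a largest member $G\supset\Sigma$. For $\xi\in G$, the set $\xi^{-1}G$ also belongs to the family and is thus contained in $G$. Therefore $G$ is a group containing $-1$, that is, $G=\mU_{2m}$ for some $m\geq1$.

Since $\Sigma\subset\mU_{2m}$, the maps $w_j$ are $2m$-periodic, and so is $Z_*$ by (\ref{Zw}). The number of its residue classes modulo $2m$ is $r(\mU_{2m})=\frac12(e(G)+|G|)=m+1$.
\end{proof}

Lemmas~\ref{lem:AP} and \ref{lem:structure} now give the main result.

\begin{thm}\label{th:main}
Let the stochastic Hamiltonian system {\rm(\ref{SDE})} satisfy {\rm(A1)} and {\rm(A2)}. For any $t_0>0$ and $\Delta>0$, put
\[
  Z:=\{k\in\mZ_+:\ t_0+k\Delta\in\fS\}.
\]
\begin{itemize}
\item[(a)] If $Z$ contains a set of density greater than $3/4$, then $Z$ contains all sufficiently large integers.
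\item[(b)] If $Z$ contains a set of density greater than $1/2$ which is measurable along progressions, then {\rm(\ref{sparse})} holds for a union $Z_*$ of $m+1$ residue classes modulo $2m$, for some $m\geq1$. In particular, $Z$ has density $(m+1)/(2m)$.
\end{itemize}
Every $m\geq1$ occurs in {\rm(b)}. Neither statement remains true if ``greater than'' is replaced with ``at least''.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:rev}, the sequence $u_k:=u(t_0+k\Delta)$ is a reversible orbit of $A:=U_\Delta$. Part (a) is Lemma~\ref{lem:AP}(i). In part (b), Lemma~\ref{lem:AP}(ii) provides an infinite progression in $Z$, so Lemma~\ref{lem:structure} applies. By (\ref{sparse}), the sets $Z$ and $Z_*$ have the same density, which therefore exceeds $1/2$. The last two assertions follow from Theorem~\ref{th:periodic} with $t_0=\Delta=1$, which supplies all the densities (\ref{values}), including $3/4$, as well as the density $1/2$.
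\end{proof}

For an integer $l\geq3$, it follows that the positive integers not divisible by $l$ form the break set of a system satisfying (A1) and (A2) if and only if $l\leq4$. The cases $l=3,4$ are given by (\ref{pattern}) with $d=l$ and $a=-1$, and the others are excluded by part (a). The squarefree integers do not form such a break set either, since they are measurable along progressions and have the irrational density $6/\pi^2>1/2$. By contrast, Theorem~\ref{th:finite} realises every finite initial segment of these sets, so the obstruction cannot be detected from the break times in any bounded interval.

\section{Conclusion}\label{sec:conc}

For smooth nonexplosive Langevin systems with the Einstein relation and finite initial $\chi^2$-divergence, we have determined how far the isolation of entropy dissipation breaks, established in \cite{V}, can be strengthened on bounded time intervals. The pre-equilibrium breaks there are finite in number and otherwise arbitrary. On the infinite horizon, momentum reversal imposes further restrictions which do not depend on the dimension, potential, mass or damping. The density of breaks on a grid cannot lie strictly between $3/4$ and $1$, and, for sets measurable along progressions, its possible values above $1/2$ are exactly the numbers $(m+1)/(2m)$. All these values are already attained by linear systems. We have not decided whether measurability along progressions can be omitted for densities in $(1/2,3/4]$, or whether the quadratic number of degrees of freedom in Theorem~\ref{th:finite} is necessary.

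\end{document}
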